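# Calibrating on a Cycle

Claude

*Autonomous unpublished manuscript*

## Introduction

A weather forecaster is *calibrated* if her record bears out her announcements: in the long run it rains on about 30% of the days on which she says 30%, and similarly for her other forecasts. Foster and Vohra (1998) showed that a forecaster who randomizes can be approximately calibrated whatever the weather does. Fudenberg and Levine (1999) showed that she can do this myopically. After trying every forecast $K$ times, she need only minimize, each period, the worst-case expected increase in her calibration error. This note gives a simpler proof of their theorem.

The difficulty is to find one lottery over forecasts that does well against every outcome. The shortest existing proofs, those of Hart (2025) and Foster and Hart (2023, Theorem 4), obtain their randomization from the minmax theorem, as do Fudenberg and Levine.¹ Here the lottery is written down. From each forecast on a finite grid, draw an arrow to the grid point closest to the frequencies observed when that forecast was made. Follow the arrows until a forecast repeats, and randomize uniformly over the resulting cycle. The increase in error from a forecast is at most its squared distance from the outcome, minus that of the next forecast on the cycle, plus a small term. Around the cycle these differences cancel.²

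Thus the minmax theorem is replaced by the fact that a map from a finite set to itself has a cycle. The rest is one line of algebra and the law of large numbers, both proved in the Appendix. The argument covers any finite number of outcomes and any strategy of Nature, and gives the almost sure conclusion for the myopic strategies themselves.

One qualification is that the cycle need not be an optimal lottery, so this proof uses a finer grid for a given accuracy than the original does. The theorem is unaffected, and a closing remark recovers the original constants.

> ¹ Hart applies the minmax theorem to the whole finite-horizon game and then makes a variance estimate. Foster and Hart (2023) use the "outgoing" minmax theorem of Foster and Hart (2021). Mannor and Stoltz (2010) use Blackwell's approachability theorem. The simple explicit rules of Foster (1999) and Foster and Hart (2021, Section 5) are for two outcomes. Peng (2025), Fishelson, Golowich, Mohri and Schneider (2025), and Fishelson and Mohri (2026) give explicit rules for many outcomes that average the past over many time scales. Their analyses are longer, are aimed at rates in high dimension, and do not concern myopic strategies.
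>
> ² The closest earlier argument is that of Foster and Hart (2023), who treat calibration as a search for a stochastic fixed point of the map from forecasts to observed frequencies. Lemma 1 below is a form of Welford's (1962) variance update, which they also use. Playing an invariant distribution of a Markov chain on actions is an idea of Foster and Vohra (1998) and, in the form closest to this one, Blum and Mansour (2007). Fishelson, Kleinberg et al. (2025) combine it with rounding to a grid to obtain calibration. Zhang et al. (2024) avoid fixed points by telescoping along the iterates of a map. What I have not seen elsewhere is the observation that deterministic rounding of the raw frequencies is enough, so that a cycle supplies the invariant distribution and bounds the myopic player's cost.

## The Model

The model is that of Fudenberg and Levine. There are finite sets $A$ of announcements and $X$ of outcomes. Announcement $a$ stands for the forecast $p(a)\in\Delta(X)$, and the fineness of the grid of forecasts is
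$$\lambda=\max_{\gamma\in\Delta(X)}\ \min_{a\in A}\|\gamma-p(a)\|,$$
where the norm is Euclidean. Finite grids with arbitrarily small $\lambda$ exist. The point mass on $x$ is $e(x)$. Any two points of $\Delta(X)$ are within $\sqrt2$ of each other.

In period $t=1,2,\dots$ the player selects $a_t$ and Nature selects $x_t$. Both may randomize and may use the entire past history. They move simultaneously, so $a_t$ and $x_t$ are independent given that history. Expectation given the history through $t-1$ is written $E_{t-1}$.

Let $n_t(a)$ count the periods up to $t$ in which $a$ was announced, and let $q_t(a)\in\Delta(X)$ be the empirical distribution of outcomes in those periods. If there are none, set $q_t(a)=p(a)$. The calibration error, or *cost*, is
$$c_t=\sum_{a\in A} n_t(a)\,\|q_t(a)-p(a)\|^2 .$$

## Main Result

Given the history through $t-1$, let $g_t(a,x)$ be the value that $c_t-c_{t-1}$ takes if $a_t=a$ and $x_t=x$. For a lottery $\alpha\in\Delta(A)$, put $g_t(\alpha,x)=\sum_a\alpha(a)g_t(a,x)$.

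A *$K$-initialized myopic strategy* spends the first $K|A|$ periods making each announcement $K$ times. In every later period it uses a lottery $\alpha_t$ that minimizes $\max_x g_t(\alpha,x)$.³

**Theorem** (Fudenberg and Levine): *For every $\varepsilon>0$ there are $K$ and $\lambda$ such that, under any $K$-initialized myopic strategy and any strategy of Nature, $\limsup_t c_t/t\le\varepsilon$ almost surely. It suffices that*
$$3\lambda+\frac{2}{K+1}\le\varepsilon .$$

By definition, the myopic lottery has a worst case no larger than that of any other lottery. So it is enough to exhibit one good lottery. The first lemma says what an announcement costs, and the second constructs the lottery.

**Lemma 1:** *For all $t$, $a$ and $x$, with $n=n_{t-1}(a)$,*
$$g_t(a,x)=\|e(x)-p(a)\|^2-\frac{n}{n+1}\,\|e(x)-q_{t-1}(a)\|^2 .$$
*In particular, $|g_t(a,x)|\le 2$.*

This follows from expanding a square; see the Appendix.

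**Lemma 2:** *After any history in which each announcement has been made at least $K$ times, there is a lottery $\beta$ with $g_t(\beta,x)\le 3\lambda+2/(K+1)$ for every $x$.*

*Proof:* For each $a$, choose $f(a)\in A$ with $\|p(f(a))-q_{t-1}(a)\|\le\lambda$. Since $A$ is finite, iterating $f$ leads to a cycle $C$. Let $\beta$ be uniform on $C$.

Fix any $x$ and write $L(a)=\|e(x)-p(a)\|^2$. The distances from $e(x)$ to $p(f(a))$ and to $q_{t-1}(a)$ differ by at most $\lambda$ and sum to at most $2\sqrt2<3$. Their squares therefore differ by at most $3\lambda$, and Lemma 1 gives
$$g_t(a,x)\le L(a)-L(f(a))+3\lambda+\frac{2}{n_{t-1}(a)+1}. \tag{1}$$
Average over $a\in C$. Because $f$ permutes $C$, the terms in $L$ cancel. The last term is at most $2/(K+1)$. ∎

*Proof of the Theorem:* For $t>K|A|$, Lemma 2 gives $\max_x g_t(\alpha_t,x)\le\max_x g_t(\beta,x)\le\varepsilon$. Since $a_t$ and $x_t$ are conditionally independent, $E_{t-1}(c_t-c_{t-1})\le\varepsilon$. The increments of $c_t$ are bounded by Lemma 1, so the strong law in the Appendix gives $\limsup_t c_t/t\le\varepsilon$ almost surely. ∎

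The proof is now complete. The two remarks that follow are by-products.

*An explicit rule.* The player can simply use $\beta$ in every period, and then she has no game to solve. She also needs no initialization. To see this, let $z_t=c_t-\sum_{s\le t}2/n_s(a_s)$. The increments of $z_t$ are bounded, and averaging (1) over the cycle shows that their conditional means are at most $3\lambda$. The subtracted sum is at most $2|A|(1+\ln t)$. Hence this rule gives $\limsup_t c_t/t\le3\lambda$ almost surely.

*The original constants.* Fudenberg and Levine bound the myopic player's expected increment by $\lambda^2+1/(K+1)$. If one allows the minmax theorem, this too follows at once from Lemma 1. When $x$ has distribution $\gamma$, the mean of $\|e(x)-y\|^2$ is $\|\gamma-y\|^2+1-\|\gamma\|^2$. So after initialization
$$\sum_x\gamma(x)g_t(a,x)\le\|\gamma-p(a)\|^2+\frac1{K+1}.$$
For each $\gamma$, some $a$ makes the first term on the right at most $\lambda^2$. The minmax theorem then gives $\max_x g_t(\alpha_t,x)\le\lambda^2+1/(K+1)$.

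> ³ A minimizer exists because the function is continuous on a compact set, and ties may be broken in any way. Fudenberg and Levine call this lottery both "minmax" and "maxmin." Since $g_t$ is a cost, the player is the minimizer.

## Appendix

*Proof of Lemma 1:* Put $u=q_{t-1}(a)-p(a)$ and $v=e(x)-p(a)$. If $a$ is announced and $x$ occurs, only the term of the cost belonging to $a$ changes, and $q_t(a)-p(a)=(nu+v)/(n+1)$. Hence
$$g_t(a,x)=\frac{\|nu+v\|^2}{n+1}-n\|u\|^2=\frac{\|v\|^2+2n\,u\cdot v-n\|u\|^2}{n+1}=\|v\|^2-\frac{n}{n+1}\|v-u\|^2 .$$
This is the stated formula, and it is a difference of two numbers in $[0,2]$. ∎

The following standard fact is included, with its textbook proof, to keep the note self-contained.

**Strong Law:** *Let $z_0=0$ and let $z_t$ be a function of the history through $t$. Suppose that the increments $z_t-z_{t-1}$ are uniformly bounded, and that $E_{t-1}(z_t-z_{t-1})\le\varepsilon$ for all $t$ after some fixed date. Then $\limsup_t z_t/t\le\varepsilon$ almost surely.*

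*Proof:* Let $M_t=\sum_{s\le t}(z_s-E_{s-1}z_s)$. Then $z_t\le M_t+\varepsilon t+\text{constant}$, so it suffices to show that $M_t/t\to0$. The summands of $M_t$ are bounded in absolute value by some $B$. They have conditional mean zero, so they are orthogonal and $EM_t^2\le B^2t$. Thus $\sum_k(M_{k^2}/k^2)^2$ has finite expectation, and $M_{k^2}/k^2\to0$ almost surely. For $k^2\le t<(k+1)^2$ we have $|M_t-M_{k^2}|\le2Bk$, so $M_t/t\to0$ almost surely as well. ∎

## References

Blum, A. and Y. Mansour (2007): "From External to Internal Regret," *Journal of Machine Learning Research*, 8, 1307–1324.

Fishelson, M., N. Golowich, M. Mohri and J. Schneider (2025): "High-Dimensional Calibration from Swap Regret," arXiv:2505.21460.

Fishelson, M., R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider and Y. Teng (2025): "Full Swap Regret and Discretized Calibration," arXiv:2502.09332.

Fishelson, M. and M. Mohri (2026): "High-Dimensional Online Calibration from Harmonic Weights," arXiv:2610.07740.

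Foster, D. (1999): "A Proof of Calibration via Blackwell's Approachability Theorem," *Games and Economic Behavior*, 29, 73–78.

Foster, D. and S. Hart (2021): "Forecast Hedging and Calibration," *Journal of Political Economy*, 129, 3447–3490.

Foster, D. and S. Hart (2023): "'Calibeating': Beating Forecasters at Their Own Game," *Theoretical Economics*, 18, 1441–1474; arXiv:2209.04892.

Foster, D. and R. Vohra (1998): "Asymptotic Calibration," *Biometrika*, 85, 379–390.

Fudenberg, D. and D.K. Levine (1999): "An Easier Way to Calibrate," *Games and Economic Behavior*, 29, 131–137. References here are to the version of December 7, 1996.

Hart, S. (2025): "Calibrated Forecasts: The Minimax Proof," in *Matching, Dynamics and Games for the Allocation of Resources*, Springer, 153–159; arXiv:2209.05863. The argument dates from 1995.

Mannor, S. and G. Stoltz (2010): "A Geometric Proof of Calibration," *Mathematics of Operations Research*, 35, 721–727.

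Peng, B. (2025): "High Dimensional Online Calibration in Polynomial Time," *IEEE Symposium on Foundations of Computer Science*.

Welford, B.P. (1962): "Note on a Method for Calculating Corrected Sums of Squares and Products," *Technometrics*, 4, 419–420.

Zhang, B.H., I. Anagnostides, G. Farina and T. Sandholm (2024): "Efficient Φ-Regret Minimization with Low-Degree Swap Deviations in Extensive-Form Games," arXiv:2402.09670.
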